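\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{Remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}

\begin{document}
\title{Truncation approximations for enriched Dirichlet process mixtures that hold for every data set}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

Abstract: Truncation levels for an enriched Dirichlet process mixture (EDPM) are chosen from an $L_1$ bound on the marginal density. Such a bound controls the error only on average over data sets drawn from the prior. We bound the relative error of the marginal density, and the total variation error of the posterior, at each individual data set, with no assumption that the model is correct. We then determine how large the truncation must be for the EDPM of normals with $p$ covariates and a compactly supported base measure. Uniformly over data of magnitude $O(\sqrt{\log n})$, it suffices to keep order $(\log n)^{p+1}$ response clusters, each with order $\log n$ covariate clusters. Both orders are necessary, so the optimal number of components has order $(\log n)^{p+2}$. The levels suggested by the $L_1$ bound give order $(\log n)^2$ components, and their posterior error tends to one for i.i.d.\ data from a fixed normal mixture in the support of the prior.

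\section{Introduction}

The enriched Dirichlet process mixture (EDPM) \cite{wade11,wade14} models a response and its covariates jointly, with covariate clusters nested inside response clusters. Blocked Gibbs samplers and variational algorithms replace it by a finite mixture with $N$ response clusters, the $k$th of which has $M_k$ covariate clusters. Their cost per iteration is proportional to $\sum_kM_k$, so one wants the smallest levels that leave the posterior essentially unchanged.

The usual criterion is the $L_1$ distance between the truncated and exact marginal densities. It was used for the Dirichlet process mixture (DPM) in \cite{ij}, and for wider classes of random measures in \cite{campbell,nguyen}. Burns and Daniels \cite{burns} treated the EDPM with $M_k=M$. Bhadra and Daniels \cite{bd}, whose Theorem 4.2 is our starting point, allowed $M_k$ to vary. These results and their posterior versions are averages over the prior predictive distribution. They give no guarantee for a particular data set, or for data from a fixed density.

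Less is known about the error given the data. Griffin \cite{griffin} selects the level adaptively by simulation. The closest theorem we know is due to Ascolani \cite[Theorem 6]{ascolani}. For a DPM and i.i.d.\ data from a \emph{finite} location mixture, order $\log n$ components reproduce the posterior clustering, and that many are needed when the concentration parameter is large. Data from an infinite mixture are left there for future work.

In this paper we replace the $L_1$ bound of \cite{bd} by a pointwise bound on the relative error (Theorem \ref{thm:main}). The data enter only through the approximate ranks of two families of likelihood functions, which are subtracted from $N$ and $M_k$. When the response kernel is smooth, no subtraction from $M_k$ is needed (Theorem \ref{thm:inner}). For normal kernels the resulting levels have the optimal order (Theorem \ref{thm:normal}).

Several ingredients have earlier sources. That dimension limits the size of a fitted mixture is familiar for the nonparametric maximum likelihood estimator \cite{lindsay,pw}. Taylor approximation of normal kernels is used as in \cite{gv}, and counting the ways to split a cluster is in the spirit of \cite{mh}. Our lower bounds combine the method of tests and prior mass \cite{ggv} with the singularity of moment matrices of finite mixtures \cite{lindsay89,mwy}.

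Section \ref{sec:model} describes the model and the measure of error. Section \ref{sec:dpm} treats a single level of truncation. Section \ref{sec:bound} proves the bounds for the EDPM and compares them with the $L_1$ bound. Section \ref{sec:normal} treats normal kernels, and Section \ref{sec:disc} discusses what remains open.

\section{The EDPM and its truncation error}\label{sec:model}

Write $\alpha$ for $\alpha^\theta$ and $\beta(\theta)$ for $\alpha^{\psi|\theta}(\theta)$. Given $P$, the pairs $(\theta_i,\psi_i)$, $i\le n$, are i.i.d.\ from $P$, and $(y_i,x_i)$ has density $f(y_i|x_i,\theta_i)f(x_i|\psi_i)$. The prior is
\[
P=\sum_{k\ge1}\sum_{j\ge1}p_k^\theta p_{j|k}^\psi\,\delta_{(\theta_k^*,\psi_{j|k}^*)},\qquad
p_k^\theta=V_k\prod_{h<k}(1-V_h),\qquad p_{j|k}^\psi=V_{j|k}\prod_{h<j}(1-V_{h|k}).
\]
Here $V_k\sim Beta(1,\alpha)$ and $\theta_k^*\sim P_{0\theta}$ independently. Given these, $V_{j|k}\sim Beta(1,\beta(\theta_k^*))$ and $\psi_{j|k}^*\sim P_{0\psi|\theta}(\cdot|\theta_k^*)$ independently. The truncation of \cite{bd} with levels $N$ and $\M=(M_1,\dots,M_N)$ sets $V_N=1$ and $V_{M_k|k}=1$. We allow $M_k=\infty$.

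The labels $(k,j)$ of the observations define a nested partition of $\{1,\dots,n\}$ into $\theta$ clusters and $\psi$ clusters. Call this partition, together with $(\theta_i,\psi_i)_{i\le n}$, the latent state. For fixed data let $\nu_\infty$ be the prior law of the latent state multiplied by the likelihood, and let $\nu_N^\M$ be its truncated counterpart. Their total masses are the marginal densities $m_\infty(y,x)$ and $m_N^\M(y,x)$. Normalizing them gives the posteriors $\Pi_\infty$ and $\Pi_N^\M$. We assume that $m_\infty(y,x)>0$ and that, at each observation, both kernels are bounded functions of their parameters.

Let $\|\cdot\|$ be the total mass of the absolute value of a signed measure, and put
\[
\Delta(y,x)=\frac{\|\nu_N^\M-\nu_\infty\|}{m_\infty(y,x)}.
\]
By the triangle inequality,
\begin{equation}\label{eq:delta}
\Big|\frac{m_N^\M(y,x)}{m_\infty(y,x)}-1\Big|\le\Delta(y,x),\qquad
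TV(\Pi_N^\M,\Pi_\infty):=\tfrac12\|\Pi_N^\M-\Pi_\infty\|\le\Delta(y,x).
\end{equation}

The \emph{effective rank} of nonnegative functions $f_1,\dots,f_n$ is the least dimension of the span of measurable functions $\tilde f_1,\dots,\tilde f_n$ with $\tilde f_i\le f_i\le2^{1/n}\tilde f_i$. It does not increase on passing to a subfamily. Our bounds are stated in terms of
\begin{equation}\label{eq:eps}
\varepsilon(a,L,d)=\inf_{0<s\le2}\;16\{(2+a)^2L\}^{\max(s,1)}\Big(1+\frac na\Big)^s\Big(\frac a{a+s}\Big)^{L-d}.
\end{equation}
This definition applies when
\begin{equation}\label{eq:adm}
L\ge d+2+a\log\{1+a(n+L)\}.
\end{equation}
We set $\varepsilon=\infty$ when \eqref{eq:adm} fails, and $\varepsilon=0$ when $L=\infty$. Note that $\varepsilon$ is nondecreasing in $n$.

\section{Relative error for a truncated DPM}\label{sec:dpm}

Consider a DPM with concentration $\alpha$ and base measure $H$, in which observation $i$ has bounded likelihood $f_i(v)$ at an atom $v$. For a set $B$ of observations, and a partition $\pi$ with $|\pi|$ blocks, put
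\[
g(B)=\int\prod_{i\in B}f_i\,dH,\qquad \chi(\pi)=\prod_{B\in\pi}(|B|-1)!\,g(B),\qquad Z(a)=\sum_\pi a^{|\pi|}\chi(\pi),
\]
where the sum is over partitions of $\{1,\dots,n\}$. Let $\PP_\infty$ and $\PP_N$ be the prior laws of the labels without and with truncation, and let $(a)_n$ denote the rising factorial. The Ewens formula is $\PP_\infty(\pi)=\alpha^{|\pi|}\prod_B(|B|-1)!/(\alpha)_n$. Hence the posterior probability of $\pi$ is $\alpha^{|\pi|}\chi(\pi)/Z(\alpha)$, where we assume $Z(\alpha)>0$. Our aim is to bound the posterior mean of $|\rho_N-1|$, where
\[
\rho_N(\pi)=\PP_N(\pi)/\PP_\infty(\pi).
\]

We use three standard facts.
\begin{itemize}
\item A linear image of a log-concave density is log-concave \cite{prekopa}.
\item For a Poisson process $\Xi$ with intensity $\lambda$, the Mecke formula states that $\E\sum_{u\in\Xi}F(u,\Xi\setminus u)=\int\E F(u,\Xi)\lambda(du)$. The same holds for tuples of distinct points, with the product intensity \cite[Chapter 4]{lp}.
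\item List the points of a Poisson process with intensity $\alpha w^{-1}e^{-w}dw$ in size-biased order. They have the law of the stick-breaking weights times an independent $Gamma(\alpha,1)$ variable \cite{ppy}.
\end{itemize}

In Lemmas \ref{lem:finite}--\ref{lem:growth} we assume that the $f_i$ are bounded below by a positive constant and span a space of dimension at most $d$. Fix a set $I$ of observations, atoms $v_1,\dots,v_\ell$ and rates $t_1,\dots,t_\ell>0$. Define
\[
\Lambda(w)=\prod_{i\in I}\sum_{j=1}^\ell w_jf_i(v_j),\qquad S=\int_{\R_+^\ell}\Lambda(w)e^{-t\cdot w}dw.
\]
Let $S_j$ be the same integral over the face $w_j=0$; it does not depend on $t_j$. Under the density $\Lambda(w)e^{-t\cdot w}/S$, the coordinate $w_j$ has mean $\bar w_j=-\partial_{t_j}\log S$, and its marginal density at zero is $\tau_j=S_j/S$.

\begin{lemma}\label{lem:finite}
We have
\[
\text{(i)}\ \ \sum_jt_j\bar w_j=|I|+\ell,\qquad
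\text{(ii)}\ \ \partial_{t_j}\tau_j=\tau_j\bar w_j\le1,\qquad
\text{(iii)}\ \ \sum_j\tau_j\bar w_j\ge\ell-d.
\]
\end{lemma}

\begin{proof}
Part (i) holds because $S$ is homogeneous in $t$ of degree $-|I|-\ell$. The identity in (ii) follows by differentiation. Since $\Lambda$ is log-concave, so is the marginal density of $w_j$. Its hazard rate is therefore nondecreasing, and so is at least $\tau_j$. This gives $\tau_j\bar w_j\le1$.

Part (iii) is trivial for empty $I$. Otherwise let $F$ be the matrix $(f_i(v_j))$, whose rank is some $d'\le d$. Put $\lambda(x)=\prod_{i\in I}\max(x_i,0)$ and
\[
\Phi(h)=\int_{\R_+^\ell}\lambda\big(Fw+hF(w-\bar w)\big)e^{-t\cdot w}dw,\qquad h\ge0.
\]
Then $\Phi(0)=S$. All coordinates of $Fw$ are positive for $w\ne0$. Dominated convergence and integration by parts give
\[
\Phi'(0)=\sum_j\int(w_j-\bar w_j)\,\partial_j\Lambda(w)\,e^{-t\cdot w}dw=\sum_j(\bar w_jS_j-S),
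\]
where we used $\int(w_j-\bar w_j)\Lambda e^{-t\cdot w}dw=0$.

The image of $e^{-t\cdot w}dw$ under $F$ has a log-concave density $q$ on the range of $F$. Let $X$ have density $\lambda q/S$ on this range, so that its mean is $\bar x=F\bar w$. A change of variables and log-concavity give
\[
(1+h)^{d'}\Phi(h)=\int\lambda(x)\,q\Big(\frac{x+h\bar x}{1+h}\Big)dx\ge S\,\E\Big[\Big(\frac{q(\bar x)}{q(X)}\Big)^{h/(1+h)}\Big]\ge S.
\]
The last step is Jensen's inequality, as a negative power of $q$ is convex on $\{q>0\}$. Hence $\Phi'(0)\ge-d'S$, which proves (iii).
\end{proof}

For $a,T>0$, let $\Xi$ be a Poisson process of points $(t_j,v_j)$ with intensity $a\,t^{-1}dt\,H(dv)$, $1\le t\le1+T$. Expanding $\Lambda$ gives
\begin{equation}\label{eq:W}
W_I(\Xi):=S\prod_jt_j=\sum_{\phi:I\to\Xi}\ \prod_jn_j!\,t_j^{-n_j}\prod_{i\in I}f_i(v_{\phi(i)}),\qquad n_j=|\phi^{-1}(j)|.
\end{equation}
By the Mecke formula, the terms whose map $\phi$ induces a given partition $\pi$ of $I$ have total expectation
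\begin{equation}\label{eq:mecke}
a^{|\pi|}\chi(\pi)\prod_{B\in\pi}\{1-(1+T)^{-|B|}\}.
\end{equation}

\begin{lemma}\label{lem:Z}
For all $s>0$, $\ Z(\alpha+s)\le(1+s/\alpha)^d(1+n/\alpha)^sZ(\alpha)$.
\end{lemma}

\begin{proof}
Take $I=\{1,\dots,n\}$. Write $W=W_I(\Xi)$, and let $W^{-j}$ be its value with point $j$ removed. The sum $\sum_j(W-W^{-j})$ equals \eqref{eq:W} with each term multiplied by the number of points it uses. By \eqref{eq:mecke}, as $T\to\infty$,
\[
\E W\to Z(a),\qquad \E\sum_j(W-W^{-j})\to aZ'(a).
\]
Put $\bar n_j=t_j\bar w_j-1=-t_j\partial_{t_j}\log W$, so that $\tau_j\bar w_j=(1+\bar n_j)W^{-j}/W$. Parts (iii) and (i) of Lemma \ref{lem:finite} become
\[
\sum_j(W-W^{-j})\le d\,W+\sum_jW^{-j}\bar n_j,\qquad \sum_jW\bar n_j=nW.
\]
Let $W_t$ be the value of $W$ after a point $(t,v)$ is added, with $v\sim H$ independent of $\Xi$. Applying the Mecke formula and integrating over $t$, we get
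\[
\E\sum_jW^{-j}\bar n_j=a\,\E\Big[W\log\frac{W_1}{W_{1+T}}\Big],\qquad n\,\E W=a\,\E[W_1-W_{1+T}].
\]
Since $W_1\ge W_{1+T}\ge W$, the logarithm is at most $\log\{1+(W_1-W_{1+T})/W\}$ when $W>0$. Jensen's inequality, under the law weighted by $W/\E W$, bounds the first expression by $a\,\E W\log(1+n/a)$. Letting $T\to\infty$ yields
\[
aZ'(a)/Z(a)\le d+a\log(1+n/a).
\]
Divide by $a$ and integrate from $\alpha$ to $\alpha+s$.
\end{proof}

Lemma \ref{lem:Z} will control the posterior mass that truncation removes. Truncation also adds mass, because the last atom receives the whole tail. This can multiply the prior probability of a partition by order $n^\alpha$. The next lemma lets us avoid that loss. Put
\[
A_I(T)=\int_{[1,1+T]^\ell}\int S\;H(dv_1)\cdots H(dv_\ell)\,dt.
\]

\begin{lemma}\label{lem:growth}
If $\ell\ge d+1$ and $0<c\le1/(n+\ell)$, then for all $T>0$,
\[
(\ell-d-1)A_I(T)\le(T+c)\log(1+T/c)\,A_I'(T).
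\]
\end{lemma}

\begin{proof}
Every $t_j$ is at least one. By Lemma \ref{lem:finite}(i), the indices with $\tau_j<c$ contribute at most $c(n+\ell)\le1$ to the sum in (iii). Hence
\[
(\ell-d-1)S\le\sum_jS_j\,1\{\tau_j\ge c\}\,\partial_{t_j}\log\tau_j.
\]
By (ii), $\tau_j$ is nondecreasing and $1$-Lipschitz in $t_j$. Let $\tau$ be its value at $t_j=1+T$, so that $S_j=\tau\,S|_{t_j=1+T}$. The integral of the $j$th term over $t_j\in[1,1+T]$ is at most
\[
S|_{t_j=1+T}\cdot\tau\log_+\frac{\tau}{\max(c,\tau-T)}.
\]
The second factor is nondecreasing for $\tau\le T+c$ and decreasing afterwards, so it is at most $(T+c)\log(1+T/c)$. Integrating $S|_{t_j=1+T}$ over the remaining variables and summing over $j$ gives $A_I'(T)$.
\end{proof}

The last lemma concerns the prior alone. Let $n_+$ be the number of observations with label at least $N$.

\begin{lemma}\label{lem:labels}
Let $0<s\le2$, $z=1+s/\alpha$ and $K=|\pi|$. Then
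\begin{align}
|\PP_N(\pi)-\PP_\infty(\pi)|&\le\PP_\infty(\pi,n_+\ge2)+\PP_N(\pi,n_+\ge2),\label{eq:couple}\\
\PP_N(\pi,n_+=b)&\le\tbinom{\alpha+b}{b}\,\PP_\infty(\pi,n_+=b),\label{eq:last}\\
\PP_\infty(n_+\ge2\,|\,\pi)&\le\min(K,N)^s\,z^{K-N}.\label{eq:gaps}
\end{align}
In particular,
\begin{equation}\label{eq:crude}
|\rho_N(\pi)-1|\le2(en)^\alpha\min(1,n^sz^{K-N}).
\end{equation}
Also, $\rho_N(\pi)\ge(1+\alpha)^{-N}$ whenever $K\le N$.
\end{lemma}

\begin{proof}
Replacing each label by its minimum with $N$ turns $\PP_\infty$ into $\PP_N$. This preserves $n_+$, and it preserves the partition when $n_+\le1$, which gives \eqref{eq:couple}. Next, take a label vector in $\{1,\dots,N\}^n$ with $b$ entries equal to $N$. Its probability under $\PP_\infty$ is its probability under $\PP_N$ times $\E V_N^b=\binom{\alpha+b}{b}^{-1}$. This gives \eqref{eq:last}.

For \eqref{eq:gaps} we may assume $n\ge2$ and $K\le N$. Condition on $\pi$ and on the order of its blocks by label. Let $r_j$ be the total size of blocks $j,\dots,K$, and let $G_j$ count the unused labels immediately before block $j$. Each such label contributes the factor $\E(1-V)^{r_j}=\alpha/(\alpha+r_j)$ to the probability of the label vector. So the $G_j$ are independent, and $G_j\ge g$ has probability $\{\alpha/(\alpha+r_j)\}^g$.

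Let $k$ be the last index with $r_k\ge2$. Then $n_+\ge2$ exactly when $k+G_1+\dots+G_k\ge N$. For every integer $g$, the probability of $G_k\ge g$ is at most $z^{-g}$. For $j<k$ we have $r_j\ge2+k-j$ and, by convexity in $s$,
\[
\E z^{G_j}=\frac{r_j}{r_j-s}\le\Big(\frac{r_j}{r_j-2}\Big)^{s/2}.
\]
The conditional probability of $n_+\ge2$ is therefore at most $z^{k-N}\binom{k+1}2^{s/2}\le K^sz^{K-N}$.

Since $\binom{\alpha+b}b\le(en)^\alpha$ for $b\le n$, \eqref{eq:crude} follows. Finally, all the $G_j$ vanish with conditional probability at least $(1+\alpha)^{-K}$. If they do and $K\le N$, truncation leaves the partition unchanged.
\end{proof}

\begin{theorem}\label{thm:dpm}
If $f_1,\dots,f_n$ have effective rank at most $d$, the posterior mean of $|\rho_N-1|$ is at most $\varepsilon(\alpha,N,d)$.
\end{theorem}

\begin{proof}
Replacing $f_i$ by $\tilde f_i$ changes each posterior probability by a factor of at most $2$. Adding $\eta\int\tilde f_i\,dH$ to $\tilde f_i$ preserves all linear relations among these functions, and the posterior is continuous as $\eta\downarrow0$. So it suffices to prove the bound with $8$ in place of $16$ under the assumptions of Lemmas \ref{lem:finite}--\ref{lem:growth}. Assume \eqref{eq:adm} for $(\alpha,N,d)$, fix $s\in(0,2]$, and put $z=1+s/\alpha$.

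The posterior mean of $z^{|\pi|}$ is $Z(\alpha+s)/Z(\alpha)$. We use \eqref{eq:couple}, \eqref{eq:gaps} and the case $b=2$ of \eqref{eq:last}. They show that $Z(\alpha)$ times the posterior mean of $|\rho_N-1|$ is at most
\begin{equation}\label{eq:split}
\Big\{1+\binom{\alpha+2}2\Big\}N^sz^{-N}Z(\alpha+s)+U,\qquad
U=(\alpha)_n\sum_\pi\PP_N(\pi,n_+\ge3)\prod_{B\in\pi}g(B).
\end{equation}

To compute $U$, give each point $w$ of the Poisson process with intensity $\alpha w^{-1}e^{-w}dw$ an exponential waiting time $t-1$ of rate $w$. The pairs $(t,w)$ have intensity $\alpha e^{-tw}dt\,dw$ on $t>1$, and ordering them by $t$ is size-biased. The first $N$ times have density $\alpha^Nt_N^{-\alpha}\prod_{j\le N}t_j^{-1}$. Given these, $w_1,\dots,w_{N-1}$ are independent exponentials with rates $t_j$, and $\sum_{j\ge N}w_j$ is an independent gamma variable with shape $\alpha+1$ and rate $t_N$. The total mass has $n$th moment $(\alpha)_n$. Summing over the set $B$ of observations with label $N$, and writing $b=|B|$ and $t_N=1+T$, we obtain
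\begin{equation}\label{eq:U}
U=\sum_{B:\,b\ge3}\alpha(\alpha+1)_b\,g(B)\int_0^\infty Y_B(T)(1+T)^{-\alpha-b-1}dT,\qquad
Y_B=\frac{\alpha^{N-1}}{(N-1)!}A_{B^c},
\end{equation}
where $A_{B^c}$ is taken with $\ell=N-1$.

Let $Z_B$ be the sum of $(\alpha+s)^{|\pi|}\chi(\pi)$ over partitions of $B^c$ with at most $N-1$ blocks. Taking $a=\alpha+s$ in \eqref{eq:mecke} gives
\[
z^{N-1}(1+T)^{-\alpha-s}\,Y_B(T)=\E\big[W_{B^c}(\Xi);\,|\Xi|=N-1\big]\le Z_B.
\]
Put $c=1/(n+N)$. For $T\ge\alpha$ we have $(1+T)^\alpha\le e(T+c)^\alpha$. On $(0,\alpha]$, the function $Y_B(T)/(T+c)^\alpha$ is nondecreasing by Lemma \ref{lem:growth} and \eqref{eq:adm}. Hence, for all $T>0$,
\[
Y_B(T)\le e(1+\alpha)^sz^{1-N}Z_B\,(T+c)^\alpha(1+T)^s.
\]
With $\mathrm B$ the beta function, the substitution $T+c=(1-c)u$ gives
\begin{align*}
\int_0^\infty(T+c)^\alpha(1+T)^{s-\alpha-b-1}dT&\le(1-c)^{s-b}\,\mathrm B(\alpha+1,b-s)\\
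&\le e(2+\alpha)^s\,\mathrm B(\alpha+1,b).
\end{align*}
For the second line, $(1-c)^{-n}\le e$, and $X\sim Beta(b,\alpha+1)$ satisfies $\E X^{-s}\le(\E X^{-2})^{s/2}\le(2+\alpha)^s$ when $b\ge3$. Since $(\alpha+1)_b\,\mathrm B(\alpha+1,b)=(b-1)!$, equation \eqref{eq:U} yields
\[
U\le e^2(2+\alpha)^{2s}z^{-N}\sum_{B:\,b\ge3}(\alpha+s)(b-1)!\,g(B)Z_B\le e^2(2+\alpha)^{2s}Nz^{-N}Z(\alpha+s).
\]
The last step holds because each partition is counted at most $N$ times. Insert this in \eqref{eq:split} and apply Lemma \ref{lem:Z}. The constant follows from $1+\binom{\alpha+2}2\le(2+\alpha)^2/2$ and $e^2+1/2<8$.
\end{proof}

\section{A New Truncation Bound}\label{sec:bound}

\subsection{Truncation error}

Let $d$ be the effective rank of the functions $(\theta,\psi)\mapsto f(y_i|x_i,\theta)f(x_i|\psi)$, $i\le n$. Let $d_x$ be that of the functions $\psi\mapsto f(x_i|\psi)$. Upper bounds for the ranks may be used in their place. Put
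\[
\epsilon_\theta=\varepsilon(\alpha,N,d),\qquad \epsilon_\psi=\max_{k\le N}\,\sup_\theta\,\varepsilon(\beta(\theta),M_k,d_x).
\]

\begin{theorem}\label{thm:main}
For every data set and every base measure,
\[
\Delta(y,x)\le(1+\epsilon_\theta)(1+\epsilon_\psi)^N-1.
\]
The same bound holds for $|m_N^\M(y,x)/m_\infty(y,x)-1|$ and for $TV(\Pi_N^\M,\Pi_\infty)$.
\end{theorem}

\begin{proof}
Let $\nu_N^\infty$ correspond to truncating the $\theta$ level only. The EDPM is a DPM whose atoms are pairs $v=(\theta,Q)$, where $Q$ is the Dirichlet process on $\psi$ attached to $\theta$. Its likelihoods are $f_i(v)=\int f(y_i|x_i,\theta)f(x_i|\psi)Q(d\psi)$. Integration against $Q$ preserves inequalities and linear relations, so these have effective rank at most $d$.

Given the partition $\pi$ into $\theta$ clusters, the atoms of the clusters are i.i.d.\ with the same law under both priors. Thus $d\nu_N^\infty/d\nu_\infty=\rho_N(\pi)$, and Theorem \ref{thm:dpm} gives
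\begin{equation}\label{eq:outer}
\|\nu_N^\infty-\nu_\infty\|\le\epsilon_\theta\,m_\infty.
\end{equation}

Now fix the $\theta$ labels and the atoms $\theta_k^*$, whose prior law is the same for $\nu_N^\infty$ and $\nu_N^\M$. Apart from the common response likelihood, each measure is then a product over at most $N$ nonempty clusters. The factor for cluster $k$ is the unnormalized posterior of a DPM for its covariates, with concentration $\beta(\theta_k^*)$ and effective rank at most $d_x$. In $\nu_N^\M$ this DPM is truncated at $M_k$.

By Theorem \ref{thm:dpm}, the two versions of a factor differ in norm by at most $\epsilon_\psi$ times the mass of the untruncated one. (If that mass is zero, both vanish.) Multiplying and integrating gives
\[
\|\nu_N^\M-\nu_N^\infty\|\le\{(1+\epsilon_\psi)^N-1\}\,\|\nu_N^\infty\|.
\]
Combine this with \eqref{eq:outer} and \eqref{eq:delta}.
\end{proof}

\begin{Remark}
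The proof conditions on the $\theta_k^*$, so $M_k$ may also be a function of $\theta_k^*$. In particular, each $M_k$ can be matched to its own concentration parameter, as in \cite{bd}.
\end{Remark}

With many covariates $d_x$ can be large. The next theorem removes it from the bound. The reason is that a $\theta$ cluster containing $J$ of the $\psi$ clusters can be divided in $2^{J-1}-1$ ways, while each division costs only a power of $n$. Put
\[
g_y(B)=\int\prod_{i\in B}f(y_i|x_i,\theta)\,P_{0\theta}(d\theta).
\]

\begin{theorem}\label{thm:inner}
Let $n\ge2$, let $\beta$ be constant, and let $P_{0\psi|\theta}=P_{0\psi}$. Suppose that
\begin{equation}\label{eq:smooth}
g_y(A\cup B)\le n^\gamma g_y(A)g_y(B)\qquad\text{for all disjoint nonempty }A,B.
\end{equation}
There is a constant $C$, depending only on $\alpha,\beta,\gamma$, such that for every covariate kernel, $M=\min_kM_k\ge C\log n$ implies
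\[
\Delta(y,x)\le\epsilon_\theta+e^{-M/C}.
\]
\end{theorem}

\begin{proof}
For a $\theta$ cluster $B\in\pi$, let $\pi_B$ be its partition into $\psi$ clusters, and let $J_B=|\pi_B|$. Write $\rho_L^\beta$ for the ratio of Section \ref{sec:dpm} with concentration $\beta$ and level $L$. Then $d\nu_N^\M/d\nu_\infty$ equals $\rho_N(\pi)$ times the average of $\prod_B\rho^\beta_{M_{k(B)}}(\pi_B)$, where the labels $k(B)$ are drawn from $\PP_N(\cdot|\pi)$.

Apply \eqref{eq:crude} with $s=\min(1,\beta)$, so that $z=1+s/\beta\le2$. For all $k$,
\[
|\rho^\beta_{M_k}(\pi_B)-1|\le\eta\,2^{J_B},\qquad \eta=2n(en)^\beta z^{-M}.
\]
Also $\rho_N\le3(en)^\alpha$ by \eqref{eq:crude}. With $\E$ denoting the mean under $\Pi_\infty$, inequality \eqref{eq:outer} now gives
\begin{equation}\label{eq:prod}
\Delta\le\epsilon_\theta+3(en)^\alpha\Big\{\E\prod_{B\in\pi}(1+\eta2^{J_B})-1\Big\}.
\end{equation}

By the Ewens formula at both levels, the posterior weight of a nested partition is
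\[
\prod_{B\in\pi}\alpha\,h_{|B|}\,g_y(B),\qquad h_b=\frac{(b-1)!}{(\beta)_b},
\]
times a factor that depends only on the collection of all $\psi$ clusters. The sequence $h_b$ is decreasing, and $h_n\ge\beta^{-1}(en)^{-\beta}$. Divide a $\theta$ cluster in two, keeping its $\psi$ clusters intact. By \eqref{eq:smooth}, the old weight is at most $\Gamma=n^\gamma/(\alpha h_n)$ times the new one.

A simultaneous division of $r$ distinct clusters is determined by the resulting nested partition and a set of $r$ pairs of its $\theta$ clusters. So the posterior mean number of ways to make such a division is at most $\binom{n^2}r\Gamma^r$. Multiplying by $(2\eta)^r$ and summing over $r$ gives
\[
\E\prod_B\{1+2\eta(2^{J_B-1}-1)\}\le(1+2\eta\Gamma)^{n^2}.
\]
Since $1+\eta2^J\le(1+2\eta)\{1+2\eta(2^{J-1}-1)\}$, the expectation in \eqref{eq:prod} is at most $\exp\{2\eta(n+\Gamma n^2)\}$. This exponent is at most $n^{C'}z^{-M}$ for some $C'=C'(\alpha,\beta,\gamma)$, and the theorem follows.
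\end{proof}

\subsection{How to choose $N$ and $M_k$}

Theorem \ref{thm:main} gives a rule that can be applied before fitting the model: bound the two ranks, then increase $N$ and $M_k$ until the bound is below the tolerance. For categorical data, $d$ is at most the number of distinct rows $(y_i,x_i)$, and $d_x$ is at most the number of distinct $x_i$. For smooth kernels the ranks can be bounded by Taylor expansion, as in Section \ref{sec:normal}.

The leading terms of the rule for $N$ cannot be improved. Fix $\alpha$ and $\delta\in(0,1)$, and let $2\le d=n^{o(1)}$. Taking $s$ small in \eqref{eq:eps} shows that $\epsilon_\theta\to0$ whenever
\[
N\ge d+(1+\delta)\alpha\log n.
\]
In the other direction, let $y\in\{1,\dots,d\}$ be a function of $\theta$. Let $P_{0\theta}$ give the value $1$ probability $1-\delta/2$ and every other value positive probability, and let $f(x|\psi)$ be free of $\psi$. Observe each of $2,\dots,d$ once, and the value $1$ otherwise.

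The posterior then has $d-1$ singleton clusters. The remaining observations follow the Ewens formula with parameter $(1-\delta/2)\alpha$, so they form $(1-\delta/2+o_P(1))\alpha\log n$ clusters. Hence $TV(\Pi_N^\M,\Pi_\infty)\to1$ whenever $N\le d+(1-\delta)\alpha\log n$.

\subsection{Comparison with the $L_1$ bound}

Theorem 4.2 of \cite{bd} concerns
\[
\int|m_N^\M-m_\infty|=\int\Big|\frac{m_N^\M}{m_\infty}-1\Big|\,m_\infty,
\]
which is the average of the quantity that Theorem \ref{thm:main} bounds at every point. This average is at most the norm of the difference between the two prior laws of the latent state. That norm is $\Delta$ for constant likelihoods. So Theorem \ref{thm:main} with $d=d_x=1$ also gives an $L_1$ bound for \emph{all} kernels, whatever their ranks.

The $\theta$ term in \cite{bd} is $4ne^{-(N-1)/\alpha}$. It arises from approximating $\E p_N^\theta=\{\alpha/(\alpha+1)\}^{N-1}$, and Dong \cite{dong} has noted for the DPM that this approximation is too small. The valid form is $4n\{\alpha/(\alpha+1)\}^{N-1}$. Formula \eqref{eq:eps} has a larger prefactor, the same geometric rate at $s=1$, and a faster rate at $s=2$.

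The range of $s$ cannot be enlarged. For $n=2$, truncation changes the probability of a shared $\theta$ cluster by $\frac\alpha{1+\alpha}\{\alpha/(\alpha+2)\}^{N-1}$.

\section{Application to the EDPM of normals}\label{sec:normal}

We take the kernels used in \cite{bd}, with $p\ge1$ covariates:
\[
y|x,\theta\sim N(x^T\mu,\sigma^2),\qquad x_l|\psi\stackrel{ind}{\sim}N(\zeta_l,\kappa_l),\quad l\le p.
\]
The parameters $\theta=(\mu,\sigma^2)$ and $\psi=(\zeta,\kappa)$ range over compact boxes $\Theta$ and $\Psi$ with nonempty interiors and positive variances. The base measure is $P_{0\theta}\times P_{0\psi}$, with densities bounded below on these boxes, and $\alpha,\beta$ are fixed constants. We assume that $\Psi$ allows $\zeta=0$, and choose units so that the smallest allowed value of each $\kappa_l$ is $1$. Let $\psi_0\in\Psi$ be the standard normal parameter.

Write $f_P$ for the density of $(y,x)$ under the mixing measure $P$, and put
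\[
\mathcal D_n=\Big\{(y_i,x_i)_{i\le n}:\ \max_i|(y_i,x_i)|\le R\sqrt{\log n}\Big\}.
\]
The densities $f_P$ are uniformly sub-Gaussian. We fix any $R$ so large that a sample from $f_P$ lies in $\mathcal D_n$ with probability tending to one, uniformly in $P$. Constants below depend only on the model and on $R$, and $C$ may change from line to line.

\begin{theorem}\label{thm:normal}
There are constants $C,c>0$ with the following properties.
\begin{enumerate}
\item[(a)] For large $n$, if $N\ge C(\log n)^{p+1}$ and $M=\min_kM_k\ge C\log n$, then
\[
\sup_{(y,x)\in\mathcal D_n}\Delta(y,x)\le e^{-N/C}+e^{-M/C}.
\]
\item[(b)] There is a fixed mixture $f_0$ of the kernels over $\Theta\times\Psi$ such that the following holds for i.i.d.\ data from $f_0$. If $N\le c(\log n)^{p+1}$, then, whatever the $M_k$,
\[
m_N^\M(y,x)/m_\infty(y,x)\le e^{-\sqrt n}
\]
with probability tending to one, and $TV(\Pi_N^\M,\Pi_\infty)\to1$ in probability.
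\item[(c)] There is a sequence of data sets in $\mathcal D_n$ along which $TV(\Pi_N^\M,\Pi_\infty)\to1$ for all truncations with
\[
\#\{k:\ M_k>\tfrac\beta4\log n\}\le c(\log n)^{p+1}.
\]
\end{enumerate}
Consequently, for each fixed $\epsilon\in(0,1)$, the least value of $\sum_kM_k$ for which $TV(\Pi_N^\M,\Pi_\infty)\le\epsilon$ throughout $\mathcal D_n$ has order $(\log n)^{p+2}$.
\end{theorem}

\subsection{Sufficient truncation levels}

\begin{proof}[Proof of (a)]
The logarithm of the joint kernel is a quadratic polynomial in $(y,x)$, with coefficients depending on $(\theta,\psi)$. On $\mathcal D_n$ its absolute value is at most $L=C\log n$, and it is $C\log n$-Lipschitz in $(\theta,\psi)$.

On $[-L,L]$, the Taylor polynomial of degree $r$ for the exponential has relative error at most $e^{2L}L^{r+1}/(r+1)!$. This is below $1/(4n)$ for some $r=O(\log n)$. Substitute the log-kernel into this polynomial and divide by $1+1/(4n)$. The resulting functions satisfy $\tilde f_i\le f_i\le2^{1/n}\tilde f_i$. They are the values at $(y_i,x_i)$ of a single polynomial of degree at most $2r$ in $p+1$ variables, whose coefficients are functions of $(\theta,\psi)$. Thus
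\[
d\le\binom{2r+p+1}{p+1}=O\big((\log n)^{p+1}\big).
\]
Taking $s=1$ in \eqref{eq:eps} gives $\epsilon_\theta\le e^{-N/C}$ for the stated $N$.

To verify \eqref{eq:smooth}, let $L_A(\theta)=\prod_{i\in A}f(y_i|x_i,\theta)$, and let $\hat\theta$ maximize $L_AL_B$ on $\Theta$. The function $\log L_A$ is $Cn\log n$-Lipschitz, and the ball of radius $n^{-2}$ about $\hat\theta$ has base measure at least $n^{-C}$. Hence $g_y(A)\ge n^{-C}L_A(\hat\theta)$, and likewise for $B$. Since $g_y(A\cup B)\le L_A(\hat\theta)L_B(\hat\theta)$, condition \eqref{eq:smooth} holds with a fixed $\gamma$. Now apply Theorem \ref{thm:inner}.
\end{proof}

\subsection{Necessary truncation levels}

On $\Theta$ we use the smooth coordinates
\[
u=(u_0,u_1,\dots,u_p)=(e^{-|\mu|^2-\sigma^2},e^{-\mu_1},\dots,e^{-\mu_p}),
\]
and we fix a cube in the interior of their range. Let $G_\infty$ be the uniform law on this cube. Divide the cube into $k^{p+1}$ equal subcubes, and let $G_k$ be uniform on their centers. For a measure $G$ on $\Theta$, abbreviate $f_{G\times\delta_{\psi_0}}$ to $f_G$.

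\begin{lemma}\label{lem:sep}
There is a constant $C_0$ and, for each $k\ge1$, a set $\mathcal T_k$ of at most $Ck^{p+1}$ functions of $(y,x)$ with values in $[-1,1]$, such that the following holds. Put $\delta=e^{-C_0k}$, and call $P$ sparse if its $\theta$ marginal gives mass at least $1-\delta$ to some set of fewer than $k^{p+1}$ points. If $P$ is sparse and $G\in\{G_k,G_\infty\}$, then
\[
\max_{\phi\in\mathcal T_k}\Big|\int\phi\,(f_P-f_G)\Big|\ge\delta.
\]
\end{lemma}

\begin{proof}
Choose $\omega>0$ with $\omega|\zeta_l|\le1$ on $\Psi$. Let $\mathcal T_k$ consist of the functions $\cos(\omega x_l)$, $l\le p$, and the functions $\cos(ty+\xi^Tx)$ with
\[
t=\sqrt{2(k+a_0)},\qquad \xi=(a_1,\dots,a_p)/t,\qquad a\in\{0,\dots,2k\}^{p+1}.
\]
Suppose all the differences are less than $\delta$. The mean of $\cos(\omega x_l)$ under $\psi_0$ exceeds its mean under $\psi$ by
\[
(e^{-\omega^2/2}-e^{-\omega^2\kappa_l/2})+e^{-\omega^2\kappa_l/2}(1-\cos\omega\zeta_l)\ge C^{-1}(\kappa_l-1+\zeta_l^2).
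\]
Hence $\int|\psi-\psi_0|\,dP\le C\sqrt\delta$. Let $G'$ be the restriction of the $\theta$ marginal of $P$ to the set in the definition of sparsity. The kernels are Lipschitz in $L_1$ as functions of their parameters, so $\|f_P-f_{G'}\|_1\le C\sqrt\delta$.

Under $(\theta,\psi_0)$, the variable $ty+\xi^Tx$ is centered normal with variance $|t\mu+\xi|^2+t^2\sigma^2$. Its cosine therefore has mean $e^{-|\xi|^2/2}u_0^ku^a$, where $u^a=\prod_{l=0}^pu_l^{a_l}$. Since $|\xi|^2/2\le pk$, we get
\[
\Big|\int u_0^ku^a\,d(G-G')\Big|\le Ce^{pk}\sqrt\delta\qquad\text{for all }a.
\]
The polynomials in $u$ of degree less than $k$ in each variable form a space of dimension $k^{p+1}$. So there is such a polynomial $q$ that vanishes on the support of $G'$ and whose coefficients have absolute sum one. The coefficients of $q^2$ have absolute sum at most one, whence
\begin{equation}\label{eq:mom}
\int u_0^kq^2\,dG\le Ce^{pk}\sqrt\delta.
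\end{equation}

Now take $k$ nodes with spacing $\lambda/k$ in a fixed interval of length $\lambda$. The coefficients of the $j$th Lagrange basis polynomial, $0\le j<k$, have absolute sum at most
\[
\frac{C^k(k/\lambda)^{k-1}}{j!\,(k-1-j)!}\le e^{C'k}.
\]
Interpolating $q$ in each variable shows that $\max|q|\ge e^{-Ck}$ on the support of $G_k$, and on every translate of that support inside the cube. Thus $\int u_0^kq^2\,dG\ge e^{-Ck}$ for $G=G_k$. Averaging over translates gives the same bound for $G=G_\infty$. This contradicts \eqref{eq:mom} when $C_0$ is large.
\end{proof}

We also need a bound on prior mass. Let $\vartheta_1,\dots,\vartheta_J$, with $J=k^{p+1}$, be the support points of $G_k$. For $0<h\le1/2$, let $\mathcal E(k,h)$ be the event that, for all $j\le J$,
\[
|\theta_j^*-\vartheta_j|\le h,\qquad|\psi_{1|j}^*-\psi_0|\le h,\qquad p_{1|j}^\psi\ge1-h,\qquad\frac{1-h}J\le p_j^\theta\le\frac{1-h/2}J.
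\]
For each $j$, each of the first three conditions has probability at least $h^C$. The joint density of $(p_1^\theta,\dots,p_J^\theta)$ is at least $\alpha^J(1-\sum_{j\le J}p_j^\theta)^{\alpha-1}$, and the remaining mass lies in $[h/2,h]$ on this event. By independence, under the untruncated prior,
\begin{equation}\label{eq:mass}
\PP\{\mathcal E(k,h)\}\ge(h/k)^{Ck^{p+1}}.
\end{equation}

From now on let $k=\lfloor c_0\log n\rfloor$, $J=k^{p+1}$ and $\delta=e^{-C_0k}$, with $c_0>0$ so small that $\delta\ge n^{-1/(4p+8)}$. For $G\in\{G_k,G_\infty\}$, let $\mathcal S(G)$ consist of the data sets in $\mathcal D_n$ on which the sample mean of every $\phi\in\mathcal T_k$ is within $\delta/2$ of $\int\phi f_G$. Lemma \ref{lem:sep} and Hoeffding's inequality give
\begin{equation}\label{eq:test}
\int_{\mathcal S(G)}f_P^{\otimes n}\le e^{-n\delta^2/8}\qquad\text{for every sparse }P.
\end{equation}
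Hoeffding's inequality and a union bound also show that this integral tends to one, uniformly over $P$ with $\|f_P-f_G\|_1\le\delta/4$.

\begin{proof}[Proof of (b)]
Let $f_0=f_{G_\infty}$ and $k'=\lceil n^{1/(p+2)}\rceil$. On $\mathcal E(k',1/k')$, the Lipschitz bound on the log-kernel gives $f_P\ge f_0\exp(-C\log n/k')$ at every observation of a data set in $\mathcal D_n$. By \eqref{eq:mass},
\[
m_\infty\ge f_0^{\otimes n}\exp\{-Cn^{1-1/(p+2)}\log n\}\qquad\text{on }\mathcal D_n.
\]
If $N<J$, every truncated mixing measure is sparse, so $\int_{\mathcal S(G_\infty)}m_N^\M\le e^{-n\delta^2/8}$ by \eqref{eq:test}. Markov's inequality then shows that $m_N^\M\le e^{-n\delta^2/16}f_0^{\otimes n}$ with probability tending to one under $f_0$. Since $n\delta^2\ge n^{1-1/(2p+4)}$, the bound on $m_N^\M/m_\infty$ follows.

Apply this bound with every $M_k=\infty$. The ratio $m_N^\infty/m_\infty$ is the posterior mean of $\rho_N$. By the last assertion of Lemma \ref{lem:labels},
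\[
\Pi_\infty(|\pi|\le N)\le(1+\alpha)^Nm_N^\infty/m_\infty\to0
\]
in probability. On the other hand, $\Pi_N^\M(|\pi|\le N)=1$.
\end{proof}

\begin{proof}[Proof of (c)]
Let $\mathcal A$ be the event that at least $J/2$ of the $\theta$ clusters each contain more than $\frac\beta4\log n$ of the $\psi$ clusters. Put $\mathcal S=\mathcal S(G_k)$ and $N_1=\lceil n^{1/4}\rceil$. We claim that for large $n$, under the joint law of the untruncated model,
\begin{equation}\label{eq:joint}
\PP(\mathcal S\cap\mathcal A^c)\le e^{-n\delta^2/8}+\frac2\delta\Big(\frac\alpha{1+\alpha}\Big)^{N_1}+Je^{-\sqrt n/4}+2^Jn^{-\beta J/40}.
\end{equation}
The first term covers sparse $P$, by \eqref{eq:test}. The second covers the event $\sum_{j>N_1}p_j^\theta>\delta/2$, by Markov's inequality. Outside these two cases, the labels up to $N_1$ still carry mass at least $\delta/2$ after the $J-1$ largest weights are removed. So each of the $J$ largest weights is at least $\delta/(2N_1)\ge2n^{-1/2}$. The third term is the Chernoff bound for one of these $J$ clusters to receive fewer than $\sqrt n$ observations.

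Given the $\theta$ weights and labels, the numbers of $\psi$ clusters in different $\theta$ clusters are independent. In a cluster of size $b\ge\sqrt n$, this number $X$ is a sum of independent Bernoulli variables with means $\beta/(\beta+i)$, $0\le i<b$. Thus $\E X\ge\frac\beta2\log n-C$ and $\E2^{-X}\le e^{-\E X/2}$, so
\[
\PP\big(X\le\tfrac\beta4\log n\big)\le Cn^{-\beta(1-\log2)/4}\le n^{-\beta/20}.
\]
On $\mathcal A^c$ this must happen in at least half of the $J$ clusters, which gives the last term of \eqref{eq:joint}.

Let $Q$ be the law of the data given $\mathcal E(k,\delta^2)$. On that event $\|f_P-f_{G_k}\|_1\le C\delta^2\le\delta/4$, so $Q(\mathcal S)\to1$. By \eqref{eq:mass}, $Q$ has density at most $e^{C_1kJ}m_\infty$, where $C_1$ does not depend on $c_0$. Therefore
\[
\int_{\mathcal S}\Pi_\infty(\mathcal A^c)\,dQ\le e^{C_1kJ}\,\PP(\mathcal S\cap\mathcal A^c).
\]
Take $c_0<\beta/(40C_1)$. The right side then tends to zero by \eqref{eq:joint}, whose first three terms are exponentially small in a power of $n$. So there are data sets in $\mathcal D_n$ along which $\Pi_\infty(\mathcal A)\to1$. A truncation in which fewer than $J/2$ of the $M_k$ exceed $\frac\beta4\log n$ gives $\mathcal A$ probability zero.
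\end{proof}

The final assertion of Theorem \ref{thm:normal} follows from (a) and (c).

\begin{Remark}
On $\mathcal A$ there are almost surely more than $\frac\beta8J\log n$ distinct pairs $(\theta_i,\psi_i)$. The lower bound of order $(\log n)^{p+2}$ therefore applies to every approximating prior with a bounded number of atoms, however its weights and atoms are constructed.
\end{Remark}

\section{Discussion}\label{sec:disc}

We have strengthened the $L_1$ truncation bound for the EDPM to a bound at each data set, and found the optimal order of the truncation levels for normal kernels. The two criteria lead to different answers. At fixed concentration parameters, the rules of \cite{burns,bd} take $N$ and $M_k$ of order $\log n$. That order is right for $M_k$, but it is too small for $N$ by a factor of $(\log n)^p$. Theorem \ref{thm:normal}(c) also shows that, in this model, letting $M_k$ vary saves at most a constant factor in the worst case.

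Theorem \ref{thm:normal} concerns orders only, and we have not matched its constants. It assumes a compactly supported base measure; Theorem \ref{thm:main} does not, but the ranks may be large without it. Our bounds do not adapt to especially simple data, such as the finite mixtures of \cite{ascolani}, for which fewer components suffice. Finally, the concentration parameters have no hyperprior here. Finding the optimal levels under the gamma hyperpriors used in practice remains open.

\end{document}
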